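# Exploiting Extrapolation in Linear Value Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon reinforcement learning when $Q^\star$ is close to linear in $d$ features, with a separate weight vector at each of $H$ timesteps. Value iteration on anchor points limits error amplification by adding anchors. With the best anchors, its sample complexity is a polynomial in $H$ of degree about $d/2$. We ask whether this degree must grow with the dimension. It must if the queries are chosen in advance, but not otherwise. For arbitrary features and any number of actions, we learn a policy with suboptimality $\epsilon+20H\epsilon^{app}$ from $(2d)^{O(d)}H^{O(1)}/\epsilon^2$ samples, up to logarithmic factors, where $\epsilon^{app}$ is the approximation error. No simulator is needed, and the exponent $O(d\log d)$ is optimal up to the logarithm. The algorithm acts greedily on a hypothesis extrapolated beyond those that agree with the data.

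## 1 Introduction

Fitting a linear function to a Bellman backup can enlarge the error of the previous fit, and over a long horizon these factors multiply. Zanette, Lazaric, Kochenderfer and Brunskill [Zan+19] control this effect by interpolating values estimated at $K$ anchor points. If the interpolation weights have $\ell_1$-norm at most $C$, their algorithm LAVIER uses $\widetilde O(KC^{2H}H^5/\epsilon^2)$ samples. More anchors give a smaller $C$, which they call the extrapolation-variance trade-off.

Consider this trade-off for a fixed dimension and a long horizon. Classical polytope approximation [BI75; Bar14] gives $C\le1+1/H$ with $K=O_d(H^{(d-1)/2})$, and hence $H^{d/2+O(1)}$ samples. The known lower bound for linear $Q^\star$ is $\min\{e^{\Omega(d)},\Omega(2^H)\}$ [WAS21], which stops growing once $H$ is a multiple of $d$. This leaves a basic question: *is a power $H^{\Theta(d)}$ the true price of controlling extrapolation?*

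We show that it is the price of choosing the samples in advance. Every such method needs $H^{(d-2)/2}$ samples up to logarithms (Prop. 1). An adaptive algorithm needs only a power of $H$ that is independent of $d$ (Thm. 1).

| Method | Samples, up to logarithms | Approximation term |
|---|---|---|
| Least-squares value iteration [WAS21] | $d^{H+1}H^5/\epsilon^2$ | exact features |
| LAVIER, best anchors, fixed $d$ | $H^{d/2+O(1)}/\epsilon^2$ | $O(H^2\epsilon^{app})$ |
| Theorem 1 | $(2d)^{O(d)}H^{O(1)}/\epsilon^2$ | $20H\epsilon^{app}$ |

The expected Bellman residual is concave in the weights. If it vanishes on most surviving hypotheses, it is therefore nonpositive at suitable points beyond them. The difficulty is that there are $dH$ unknown weights, and one point must be suitable at all timesteps simultaneously. We obtain such a point from a structural result on increasing sequences of low-rank matrices.

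## 2 Preliminaries

We use the model of [Zan+19]. An MDP has horizon $H$, an arbitrary state space, finite action sets of any size, and an initial distribution $\rho$. Rewards $R_t$ and optimal values $V_t^\star$ lie in $[0,1]$. We write $J(\pi)=\mathbb E_{s\sim\rho}V_1^\pi(s)$ and $J^\star=\max_\pi J(\pi)$.

The learner knows bounded feature maps $\phi_t$ with values in $\mathbb R^d$ and a number $\epsilon^{app}\le1$ such that
$$\|\phi_t^\top w_t^\star-Q_t^\star\|_\infty\le\epsilon^{app},\qquad t=1,\dots,H,$$
for some unknown and unrelated vectors $w_1^\star,\dots,w_H^\star$. The inherent Bellman error is unrestricted. A sample is one observed transition.

A *hypothesis* is a sequence $w=(w_0,w_1,\dots,w_H)$, where the scalar $w_0$ is a guess of $J^\star$. It defines $Q_t^w=\phi_t^\top w_t$, $V_t^w(s)=\max_aQ_t^w(s,a)$, and a greedy policy $\pi_w$. With the conventions $Q_0^w=w_0$, $R_0=0$ and $V_{H+1}^w=0$, its expected residuals under a policy $\pi$ are
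$$g_t^\pi(w)=\mathbb E^\pi\big[Q_{t-1}^w(s_{t-1},a_{t-1})-R_{t-1}-V_t^w(s_t)\big],\qquad t=1,\dots,H+1.$$
Each $g_t^\pi$ is a concave function of the *link* $w_{[t]}=(w_{t-1},w_t)$, where we set $w_{H+1}=0$ and pad $w_0$ with zeros. Under a hypothesis's own policy the residuals telescope:
$$z_0-J(\pi_z)=\sum_{t=1}^{H+1}g_t^{\pi_z}(z).\tag{1}$$

## 3 Elimination with Extrapolated Hypotheses

Our algorithm, ELEX (*Elimination with Extrapolation*), keeps a finite set of hypotheses. It plays a policy that is either good or refutes a sizeable fraction of that set. We first construct this policy and then bound the number of samples.

### 3.1 Bellman Residual of an Extrapolated Hypothesis

**Lemma 1 (Simultaneous extrapolation).** *There is $M=(2d)^{O(d)}T^{O(1)}$ with the following property. For every finitely supported distribution $\mu$ on sequences $w=(w_0,\dots,w_T)\in(\mathbb R^d)^{T+1}$, there are a sequence $z$ and nonnegative measures $\lambda_1,\dots,\lambda_T\le M\mu$, each of mass at most $5$, such that*
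$$g(z_{[t]})\le\int|g(w_{[t]})|\,d\lambda_t(w)\tag{2}$$
*for every $t$ and every concave $g:\mathbb R^{2d}\to\mathbb R$.*

The point $z$ depends only on $\mu$, so (2) applies to the residuals generated by $\pi_z$ in the unknown MDP. By (1), if $\pi_z$ earns much less than $z_0$, then many hypotheses have a detectable residual.

For a single link, one pushes a typical hypothesis away from the bulk of $\mu$. Many of its neighbors then lie between $z$ and the bulk, and concavity gives (2). With $T$ links, the hypothesis may be an outlier at some of them and need a different push at each. Adding these pushes forces each to have size $1/T$. Only neighbors within distance $1/T$ are then useful, and the factor $T^{\Theta(d)}$ returns.

The next lemma shows, through linear programming duality, that the pushes can be shared. Call a matrix *additive* if its entries have the form $\alpha(i)+\beta(j)$. A matrix has *reduced rank* at most $r$ if it is an additive matrix plus a matrix of rank at most $r$. Matrix inequalities are entrywise, and $\Delta_tS=S_t-S_{t-1}$.

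**Lemma 2 (Increasing low-rank matrices).** *Let $S_0\le S_1\le\dots\le S_T$ be $n\times n$ matrices of reduced rank at most $d$, with $S_T-S_0\le1$. There are partitions $\mathcal P_1,\dots,\mathcal P_T$ of $[n]$, each with at most $N=(2d\log_2(2nT))^{O(d)}T^{32}$ parts, such that*
$$\sum_{t=1}^T\sum_{A\in\mathcal P_t}|A|\max_{i,j\in A}\Delta_tS(i,j)\le3n.\tag{3}$$

Clustering each increment separately at resolution $1/T$ would require $T^{\Theta(d)}$ parts. Our proof refines one scale at a time. Whenever a refinement pays for $m$ dimensions, it can recover that cost later by lowering the rank.

### 3.2 Sample Complexity of ELEX

Let $\zeta=\epsilon/(100H)$. Let $\mathcal W_0$ consist of the multiples of $\zeta$ in $[0,1]$. For $t\ge1$, let $\mathcal W_t$ be a $\zeta$-net, of size at most $(1+4/\zeta)^d$, of the ball $\{v:\|\phi_t^\top v\|_\infty\le2\}$ in that seminorm. Put $\mathcal W=\prod_{t=0}^H\mathcal W_t$. Take $M$ from Lem. 1 with $T=H+1$, and set
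$$\iota=c_1dH\ln\frac{2dH}{\epsilon\delta},\qquad m^\star=\lceil M\iota/\zeta^2\rceil,$$
where $c_1$ is a large absolute constant.

**Algorithm 1** ELEX.

```
l ← 0, u ← 1, π̂ ← any policy
while u − l > ε/2:
    Δ ← (u − l)/4
    if TEST({w ∈ 𝒲 : u − Δ ≤ w₀ ≤ u}) returns a policy π:
        π̂ ← π, l ← l + Δ
    else: u ← u − Δ
return π̂ and l

TEST(W):
    while W is nonempty:                                (one round)
        z ← the point of Lemma 1 for the uniform distribution on W
        for m = 1, …, m*:
            run one episode of π_z
            ĝ_t(w) ← average residuals over this round's m episodes
            F ← {w ∈ W : max_t |ĝ_t(w)| > 2(ε^app + ζ) + √(ι/m)}
            if |F| ≥ (m/m*)|W|: W ← W \ F and start the next round
        return π_z
    return "empty"
```

**Theorem 1.** *There is an absolute constant $c$ such that, for all $\epsilon,\delta\in(0,1)$, ELEX uses at most*
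$$(2d)^{cd}\,\frac{H^c}{\epsilon^2}\,\ln^3\frac{2}{\epsilon\delta}$$
*samples, all from episodes started at $\rho$. With probability at least $1-\delta$, both $J^\star-J(\widehat\pi)$ and $|J^\star-l|$ are at most $\epsilon+20H\epsilon^{app}$.*

The dimension appears in neither the exponent of $H$ nor the approximation term. Taking $H=d$ in the lower bound of [WAS21] shows that any guarantee of the form $f(d)\,\mathrm{poly}(H,1/\epsilon)$ has $f(d)=e^{\Omega(d)}$. Thus the best possible $f$ is $e^{\widetilde\Theta(d)}$.

The result is statistical. Our construction of $z$ is finite but not computationally efficient. We have not optimized $c$, and the sample bound improves on LAVIER only when $d$ exceeds an absolute constant and $H$ exceeds a fixed power of $d$.

## 4 Anchor Points and Adaptivity

LAVIER chooses its anchors from the features alone. No rule of this kind can match Thm. 1, whatever estimator is applied afterwards.

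**Proposition 1.** *Let $d\ge3$ and $H\ge4$. There are feature maps with the following property. If an algorithm fixes*
$$n\le\frac1{20}\Big(\frac{H}{d\ln H}\Big)^{(d-2)/2}$$
*simulator queries before seeing any data, then on some MDP with $\epsilon^{app}=0$ its policy has suboptimality at least $1/4$ with probability at least $0.4$.*

Anchor interpolation remains useful when the anchor values are estimated adaptively. Suppose each feature at timestep $t$ is a combination of the anchor features whose coefficients have $\ell_1$-norm at most $C_t$.

**Corollary 1.** *Given a simulator, one run of ELEX from each of the $K_t$ anchors yields an interpolant satisfying, with probability at least $1-K_t\delta$,*
$$\|\widehat Q_t-Q_t^\star\|_\infty\le(1+C_t)\epsilon^{app}+C_t(\epsilon+20H\epsilon^{app}).$$

The amplification factor is now paid once. It therefore suffices to use at most $d$ anchors forming an approximate barycentric spanner [AK08], for which $C_t\le2d$.

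## 5 Conclusion

**Related work.** The closest upper bounds are those of [Zan+19] and [WAS21] in the table. Shariff and Szepesvári [SS20] obtain polynomial bounds from a small set of core states whose convex hull contains all features. Other positive results assume deterministic systems [WV13], few actions with deterministic transitions or a linear $V^\star$ [WSG22], an action gap [Li+21], linearity of both $Q^\star$ and $V^\star$ [Du+21], or Bellman completeness [GM24]. We know of no earlier bound of the form $f(d)\,\mathrm{poly}(H,1/\epsilon)$ in the setting of Sect. 2.

Identity (1) and elimination by expected Bellman residuals come from OLIVE [Jia+17], whose analysis requires low Bellman rank. Prop. 1 adapts the hidden spherical cap that Zanette [Zan21] used for discounted batch learning. Lem. 1 is related in spirit to the illumination of convex bodies [Bol60]. Our proofs also use maximum-volume bases [AK08], a standard leave-one-out argument [GW01], and Wedderburn's rank reduction [CFG95]. The main new ingredients are Lems. 1 and 2.

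**Future work.** We do not know whether $(2d)^{O(d)}$ can be replaced by $2^{O(d)}$. The optimal power of $H$ is also open, as is whether the running time can match the sample bound.

## A Technical Tools

We use three standard facts.

**(T1) Covering.** A ball of radius $R$ in a $p$-dimensional seminormed space has an $\eta$-net of size at most $(1+2R/\eta)^p$. Hence it splits into at most $(1+4R/\eta)^p$ sets of diameter at most $\eta$.

**(T2) Maximum volume.** A compact family of vectors contains a basis of its span in which every member has coordinates in $[-1,1]$. To see this, maximize the absolute determinant and apply Cramer's rule.

**(T3) Rank reduction.** If the $m\times m$ matrix $P=U^\top YV$ is invertible, then $Y-YVP^{-1}U^\top Y$ has rank at most $\operatorname{rank}Y-m$. Indeed, its kernel contains the direct sum of $\ker Y$ and the range of $V$.

## B Proof of Lemma 1

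We assume Lem. 2, which is proved in App. C. Put $\eta=1/(128d)$ and $n_0=(1+12d/\eta)^{3d}$. The inequality $\ln y\le ky^{1/k}$, with $k$ a suitable multiple of $d$, gives $N\le(2d)^{O(d)}T^{O(1)}\sqrt n$. We can therefore fix $n=(2d)^{O(d)}T^{O(1)}$ with $n\ge8TNn_0$.

**Step 1: local representations.** Fix any sequences $w^1,\dots,w^n$. A *stencil* for index $i$ at link $t$ is a pair $(b,c)$, with $b\ne i$, $c\in\mathbb R^n$ and $\|c\|_1\le\eta$, such that
$$w^b_{[t]}-w^i_{[t]}=\sum_jc_j\,(w^j_{[t]}-w^i_{[t]}).$$
Every set $A$ of more than $n_0$ indices contains an index with a stencil whose vector $c$ is supported in $A$. To see this, apply (T2) to the vectors $(1,w^j_{[t]})$, $j\in A$. Their coordinate vectors have dimension and $\ell_1$-norm at most $3d$. By (T1), two of them, indexed by $b\neq i$, differ by a vector $c$ with $\|c\|_1\le\eta$. The entries of $c$ sum to zero, so $(b,c)$ is a stencil for $i$.

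Consequently, in any set $A$, at most $n_0$ indices lack a stencil supported in $A$.

**Step 2: sharing weight across links.** Call $i$ *good* if there are finitely supported distributions $p_t$ on its stencils at each link $t$, and vectors $\nu_t\in\mathbb R^n$, such that
$$\nu_t(j)\ge\mathbb E_{p_t}|c_j|,\qquad \sum_j\nu_t(j)\,(1,w^j_t)=\sum_j\nu_{t+1}(j)\,(1,w^j_t)\quad(1\le t<T),\tag{4}$$
and the common mass $\sum_j\nu_t(j)$ is at most $8\eta$. We claim that at least half the indices are good.

For each $i$ and $t$, retain one stencil for every possible support of $c$. Minimizing $\sum_j\nu_T(j)$ subject to (4) is then a finite linear program. If $i$ has a stencil at every link, the program is feasible, since all $\nu_t$ can be taken equal to one large vector.

The multipliers of the equality constraints are affine functions $\psi_1,\dots,\psi_{T-1}$ on $\mathbb R^d$. With $\psi_0=0$ and $\psi_T=1$, the Lagrangian is
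$$\sum_{t,j}\nu_t(j)\big(\psi_t(w^j_t)-\psi_{t-1}(w^j_{t-1})\big).$$
Its infimum is finite only if every bracket is nonnegative. Let $\psi^i_t$ be optimal multipliers for index $i$, and put $S_t(i,j)=\psi^i_t(w^j_t)$. By strong duality, $\Delta_tS(i,j)\geq 0$ and the optimal value is
$$\sum_t\min_{(b,c)}\sum_j|c_j|\,\Delta_tS(i,j).\tag{5}$$
For an index lacking a stencil at some link, set $S_t(i,j)=t/T$.

The matrices $S_t$ increase from $0$ to the all-ones matrix and have reduced rank at most $d$. Apply Lem. 2, and let $a_t(i)$ be the maximum in (3) for the part of $\mathcal P_t$ containing $i$. At most $3n/8$ indices have $\sum_ta_t(i)>8$. By Step 1, at most $TNn_0\le n/8$ indices lack, at some link, a stencil supported in their own part. For every other index, (5) is at most $\eta\sum_ta_t(i)\le8\eta$. This proves the claim.

**Step 3: the point $z$.** Draw $w^1,\dots,w^n$ independently from $\mu$. By symmetry, index $1$ is good with probability at least $1/2$. Choose $\bar w$ for which this remains true conditionally on $w^1=\bar w$.

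From now on, condition on $w^1=\bar w$ and on index $1$ being good. Each $w^j$ with $j\ge2$ then has law at most $2\mu$. For every sample, fix a solution of (4) for index $1$ with mass at most $8\eta$, and define
$$\bar\nu_t=16d\;\mathbb E\sum_{j\ge2}\nu_t(j)\,\delta_{w^j}.$$
This measure has mass $\kappa_t\le1$ and satisfies $\bar\nu_t\le2n\mu$. Set
$$z_{[t]}=\bar w_{[t]}-\int(w-\bar w)_{[t]}\,d\bar\nu_t(w).\tag{6}$$
By (4), links $t$ and $t+1$ assign the same value to $z_t$. Omitting $j=1$ does not affect this, because its term is zero. Thus (6) defines a single sequence $z$.

**Step 4: concavity.** Fix $t$, and omit the link subscript on $z$, $w$ and $\bar w$. After drawing the sample, draw $(b,c)\sim p_t$ and put $X=w^b-\bar w\in\mathbb R^{2d}$.

The convex set $\mathcal Z=\{\mathbb E[hX]:|h|\le1\}$, where $h$ ranges over random variables, has support function $\|\xi\|_X=\mathbb E|\xi^\top X|$. This is a norm on the span of the values of $X$. Applying (T2) to its unit ball gives at most $2d$ vectors $\xi_k$ with $\|\xi_k\|_X\le1$ and
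$$|\xi^\top X|\le\|\xi\|_X\sum_k|\xi_k^\top X|\qquad\text{for all }\xi.$$
The sum has expectation at most $2d$. Hence $X\in4d\,\mathcal Z$ with probability at least $1/2$.

Take a realization in this event. Its value equals $4d\,\mathbb E[hX]$ for some $|h|\le1$. Expanding the stencil inside this expectation and using (4), we obtain
$$w^b-\bar w=\int(w-\bar w)\,d\sigma(w)$$
for a signed measure $\sigma$ with $|\sigma|\le\bar\nu_t/4$. Equation (6) says that $\bar w=(z+\int w\,d\bar\nu_t)/(1+\kappa_t)$. Substituting gives
$$w^b=\alpha z+\int w\,d(\alpha\bar\nu_t+\sigma),\qquad \alpha=\frac{1-\int d\sigma}{1+\kappa_t}\ge\frac38 .$$
The measure $\alpha\bar\nu_t+\sigma$ is nonnegative and has mass $1-\alpha$, so this is a convex combination. For concave $g$ it follows that
$$g(z)\le\tfrac83\,|g(w^b)|+\tfrac53\int|g|\,d\bar\nu_t .$$
Average this inequality over the event $X\in4d\,\mathcal Z$. Since $b\neq1$, the conditional law of the sequence $w^b$ is at most $4n\mu$. We obtain (2) with a measure $\lambda_t\le14n\mu$ of mass at most $13/3$. Take $M=14n$. ∎

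## C Proof of Lemma 2

Put $\ell=\lceil\log_2(2nT)\rceil$ and $L=1000d^2\ell$. A *window* is an integer interval $I=[a,b]\subseteq[0,T]$ with $a<b$. Its *times* are $a,\dots,b$, and its *steps* are $a+1,\dots,b$. Write $\Delta_IZ=Z_b-Z_a$. For a quantity $\omega_t$ indexed by steps, $\omega_I$ denotes its sum over the steps of $I$.

A *block* consists of a set $A\subseteq[n]$, a window $I$, matrices $Z_t\in\mathbb R^{A\times A}$ for the times of $I$, *clocks* $\omega_t(i)$, a *scale* $x>0$, and a *rank* $r\le d$. We require that:

- $\Delta_tZ\ge\Delta_tS$ on $A\times A$, and each $Z_t$ has reduced rank at most $r$;
- $\omega_t(i)\ge\Delta_tZ(i,i)$ for all $i\in A$;
- $\Delta_IZ(i,j)\le x$ and $\omega_I(i)\le x$ for all $i,j\in A$.

The *volume* of the block is $|A|x$. *Splitting* a block means partitioning its (index, step) pairs among new blocks. The root block has $A=[n]$, $I=[0,T]$, $Z=S$, $\omega_t(i)=\Delta_tS(i,i)$, $x=1$ and $r=d$. We split blocks by two operations.

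**Lemma 3 (Refinement).** *A block of scale $x$ can be split into children with the same rank $r$, restrictions of the same matrices $Z_t$, and clocks at least as large. Each child has a charge $m\in\{0,\dots,r\}$, and:*

1. *the total volume grows by a factor of at most $1+1/L$;*
2. *every child with at least two steps has scale at most $x/L$;*
3. *for each step, $\sum L^{-16(m+1)}\le1$, where the sum is over the children containing that step.*

*Proof.* **Cutting by clocks.** Fix a binary tree of windows by repeatedly halving $I$. It has at most $\ell$ levels. For each $i\in A$, descend along every branch until the window $J$ is a single step or satisfies $\omega_J(i)\le x/(2L)$. Fewer than $2L$ windows are halved at each level, so $i$ receives at most $2L\ell$ windows. For each $J$, let $G$ be the set of indices that receive it. We treat each pair $(G,J)$ separately.

**Landmarks.** Fix $o\in G$ and define, on $G\times G$,
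$$Y_t(i,j)=Z_t(i,j)-Z_t(i,o)-Z_t(o,j)+Z_t(o,o).$$
This operation annihilates additive matrices, so $\operatorname{rank}Y_t\le r$. Also, $Z_t-Y_t$ is additive.

Given $K\subseteq G$, call $i$ *represented at time $t$* if row $i$ of $Y_t$ is a combination of the rows in $K$ with coefficients of $\ell_1$-norm at most $d$, and the same holds for column $i$. We claim that some $K\ni o$ with $|K|\le65d^2\ell$ leaves at most $|G|/(8d)$ indices unrepresented at each time of $J$.

Fix $t$ and draw $32d^2+1$ independent uniform indices. Choose a basis of their rows uniformly among those satisfying (T2). By symmetry, the last draw belongs to it with probability at most $1/(32d)$. The same holds for columns. So the first $32d^2$ draws leave an expected fraction of at most $1/(16d)$ unrepresented, and they succeed at time $t$ with probability at least $1/2$. The union of $\ell+1$ independent batches fails at some time with probability at most $(T+1)2^{-\ell-1}<1$. Adding $o$ proves the claim.

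**Cutting at records.** Let $\theta=x/L^5$, and let $m(t)\le r$ count the singular values of $Y_t[K,K]$ that exceed $\theta$. Cut $J$ at every time where $m(t)$ is strictly smaller than all earlier values in $J$, or strictly smaller than all later values. There are at most $2d+2$ such times, including both endpoints.

For a piece $I'=[a',b']$ between consecutive cuts, put $m=\max\{m(a'),m(b')\}$. Then
$$m(t)\ge m\qquad\text{for all }a'<t<b'.\tag{7}$$
Indeed, to the left of the first global minimizer we have $m(b')<m(a')\le m(t)$. The situation to the right of the last minimizer is symmetric. The only other possible piece joins these two minimizers.

Let $G^\circ$ consist of the indices represented at all cut times, so that $|G^\circ|\ge|G|/2$. We process the *layer* $G^\circ$ as below, and repeat the construction on $G\setminus G^\circ$ with new landmarks and cuts. This produces at most $\ell$ layers for each $J$.

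**Clustering.** Fix a piece $I'$. At $t\in\{a',b'\}$ and for $i,j\in G^\circ$, we can write $Y_t(i,j)=\gamma_i^\top Y_t[K,K]\gamma'_j$ with $\|\gamma_i\|_2,\|\gamma_j'\|_2\le d$. Dropping the singular values that are at most $\theta$ changes these entries by at most $d^2\theta$.

Thus $\Delta_{I'}Z$ is entrywise within $2d^2\theta\le x/L^4$, on $G^\circ\times G^\circ$, of a matrix of rank at most $2m+2$. The entries of that matrix are bounded by $2x$ in absolute value. By (T1), its columns split into at most $(1+8L^4)^{2m+2}$ classes of sup-norm diameter at most $x/L^4$. Split each class further so that $\omega_{I'}(i)$ varies by at most $x/L^4$. This gives at most $L^{10m+14}$ classes $A'$, and within each of them
$$\Delta_{I'}Z(i,j)\le\Delta_{I'}Z(i,i)+3x/L^4\le\min_{k\in A'}\omega_{I'}(k)+4x/L^4 .$$

Each pair $(A',I')$ becomes a child with charge $m$. Its scale and clocks are
$$x'=\min_{k\in A'}\omega_{I'}(k)+x/L^3,\qquad \omega'_t(i)=\omega_t(i)+L^{-6}\chi_t(i),\qquad \chi_t(i)=\sum_{k,k'\in K\cup\{i\}}\Delta_tZ(k,k').\tag{8}$$
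Since $\chi_{I'}(i)\le L^2x$, the child satisfies the conditions for a block.

Each index belongs to at most $2L\ell(2d+1)\le L^2$ children. The total volume is therefore at most $\sum_{i\in A}(\omega_I(i)+x/L)$, which proves 1. If $I'$ has at least two steps, so does $J$, and $x'\le x/(2L)+x/L^3\le x/L$. This proves 2. A given step lies in at most $\ell$ windows $J$, each with at most $\ell$ layers, and in one piece per layer. The sum in 3 is thus at most $\ell^2L^{-2}\le1$. ∎

The term $\chi$ in (8) makes later refinements cut time until the landmark rows and columns barely move. They can then serve as pivots.

**Lemma 4 (Elimination).** *Suppose a block with at least two steps is obtained by $30$ further refinements from a child of charge $m\ge1$. Then it can be split into at most $L^{34m}$ blocks with the same window, rank $r-m$, and scale $1+1/L$ times its own.*

*Proof.* Let $x,\theta,K,Y,\chi$ and $I'=[a',b']$ refer to the refinement that created the child. Let the current block have index set $A''$, window $I''$, clocks $\omega''$ and scale $x''$. By Lem. 3 and (8),
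$$x''\le L^{-31}x,\qquad \chi_{I''}(i)\le L^6x''\quad(i\in A'').$$

**The pivot is stable.** Choose a time $\tau$ strictly inside $I''$. By (7), $Y_\tau[K,K]$ has at least $m$ singular values above $\theta$. Let $U,V$ hold its top $m$ left and right singular vectors, and define
$$P_t=U^\top Y_t[K,K]V,\qquad f_t(i)=Y_t[i,K]V,\qquad h_t(j)=U^\top Y_t[K,j].$$
Norms below are Euclidean or operator norms. Every entry of $\Delta_tY$ with both indices in $K\cup\{i\}$ is at most $2\chi_t(i)$ in absolute value. Hence, for every $i\in A''$,
$$\|\Delta_tP\|,\ \|\Delta_tf(i)\|,\ \|\Delta_th(i)\|\le L\chi_t(i).\tag{9}$$
Each of these quantities therefore has total variation at most $L^7x''\le L^{-19}\theta$ over $I''$. In particular, $\|P_t^{-1}\|\le2/\theta$ throughout $I''$.

**The multipliers are bounded and stable.** Put $u_t(i)=f_t(i)P_t^{-1}$ and $v_t(j)=P_t^{-1}h_t(j)$. Index $i$ is represented at time $a'$, and the entries of $Y_\tau-Y_{a'}$ are at most $2x$ in absolute value. Therefore
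$$Y_\tau[i,K]=\gamma^\top Y_\tau[K,K]+\xi,\qquad\|\gamma\|_1\le d,\qquad\|\xi\|\le2x(1+d)\sqrt{|K|}\le Lx.$$
Since $Y_\tau[K,K]V=UP_\tau$, we get $\|u_\tau(i)\|\le d+Lx/\theta\le2L^6$. Moreover,
$$u_t(i)-u_\tau(i)=\big(f_t(i)-f_\tau(i)-u_\tau(i)(P_t-P_\tau)\big)P_t^{-1}$$
has norm at most $2(1+2L^6)L^{-19}\le L^{-12}$. The same bounds hold for $v$.

By (T1), split $A''$ into at most $(1+8L^{16})^{2m}\le L^{34m}$ classes, on each of which $u_\tau$ and $v_\tau$ vary by at most $L^{-10}$. Within a class, $u_t$ and $v_t$ then vary by at most $L^{-9}$ at every time of $I''$.

**Removing the pivot.** Fix a class and a member $i_0$. Write $\tilde f_t(i)=f_t(i)-f_t(i_0)$ and $\tilde h_t(j)=h_t(j)-h_t(i_0)$, and set
$$E_t(i,j)=\tilde f_t(i)P_t^{-1}\tilde h_t(j).$$
Up to an additive matrix, $Z_t-E_t$ has entries $Y_t(i,j)-f_t(i)P_t^{-1}h_t(j)$. By (T3), with $U,V$ padded by zeros, its reduced rank is at most $r-m$.

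Let $u=\tilde f_t(i)P_t^{-1}$ and $v=P_{t-1}^{-1}\tilde h_{t-1}(j)$. Both have norm at most $L^{-9}$, and direct expansion gives
$$\Delta_tE(i,j)=(\Delta_t\tilde f(i))\,v+u\,\Delta_t\tilde h(j)-u\,(\Delta_tP)\,v .$$
By (9), $|\Delta_tE(i,j)|\le e_t(i)+e_t(j)$, where
$$e_t(i)=L^{-8}\big(\chi_t(i)+2\chi_t(i_0)\big),\qquad e_{I''}(i)\le3x''/L^2 .$$
Define
$$Z^{new}_t(i,j)=Z_t(i,j)-E_t(i,j)+\sum_{t'\le t}\big(e_{t'}(i)+e_{t'}(j)\big),$$
where the sum runs over steps of $I''$. The sum is additive, so the reduced rank remains at most $r-m$. Also,
$$0\le\Delta_tZ^{new}(i,j)-\Delta_tZ(i,j)\le2e_t(i)+2e_t(j).$$
With clocks $\omega''+4e$, the class is therefore a block of scale $(1+1/L)x''$, because $12/L^2\le1/L$. ∎

*Proof of Lemma 2.* A block is *terminal* if it has a single step or its scale is at most $1/T$. Each block carries a *stored charge* $q$ and an *age*, both zero at the root. We process every nonterminal block as follows.

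- If $q\ge1$ and the age is $30$, apply Lem. 4 with $m=q$. Reset $q$ and the age to zero.
- Otherwise apply Lem. 3. A child with charge $m>2q$ stores $m$ and has age zero. Every other child inherits $q$, and its age increases by one.

Between consecutive refinements on a branch, the scale is multiplied by at most $(1+1/L)/L\le L^{-1/2}$. A branch thus contains at most $1+2\log_LT$ refinements, and at most $6\ell$ operations in all. The terminal blocks have total volume at most $(1+1/L)^{6\ell}n\le2n$.

Let $\mathcal P_t$ consist of the index sets of the terminal blocks containing step $t$. Single-step blocks contribute at most their volume to (3). The others contribute at most $n/T$ per step in total. This proves (3).

It remains to count the parts. Divide a branch into phases at its eliminations. Within a phase, successive positive stored charges more than double. A stored charge $q\ge1$ accounts for at most $31$ refinements, each of charge at most $2q$. Refinements that leave $q=0$ have charge zero. The charges in a phase therefore sum to at most $124$ times its final stored charge.

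That final charge is subtracted from the rank, except in the last phase, where it is at most the remaining rank. Hence the refinement charges on a branch sum to at most $124d$, and the eliminated ranks sum to at most $d$.

Give each terminal block a weight by multiplying, along its branch, a factor $L^{-16(m+1)}$ for each refinement and $L^{-34m}$ for each elimination. By Lems. 3 and 4, the weights of the terminal blocks containing a given step sum to at most $1$. Every weight is at least
$$L^{-16(124d+1+2\log_LT)-34d}=L^{-O(d)}T^{-32}.$$
Thus $|\mathcal P_t|\le L^{O(d)}T^{32}$. ∎

## D Proof of Theorem 1

**Sample count.** Each call of TEST shrinks $u-l$ by a factor $3/4$, so there are $O(\ln(2/\epsilon))$ calls. A round that removes hypotheses after $m$ episodes multiplies $|W|$ by at most $e^{-m/m^\star}$. All rounds of a call except the last leave $W$ nonempty. A call therefore uses at most $m^\star(1+\ln|\mathcal W|)$ episodes. Since $\ln|\mathcal W|=O(dH\ln(2H/\epsilon))$, the stated bound follows.

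**Concentration.** For $w\in\mathcal W$, observed residuals lie in $[-5,5]$, and the policy is fixed within a round. By Hoeffding's inequality,
$$|\widehat g_t(w)-g_t^{\pi_z}(w)|\le\sqrt{\iota/m}\tag{10}$$
fails with probability at most $2e^{-\iota/50}$. Take a union bound over the calls, the at most $|\mathcal W|$ rounds per call, and all $m,t,w$. The logarithm of the number of events is $O(dH\ln(2dH/\epsilon)+\ln\iota)$. For $c_1$ large enough, (10) thus holds throughout with probability at least $1-\delta$, and $\iota\ge25$. We assume this event.

Choose $w^\dagger\in\mathcal W$ within $\zeta$ of $(J^\star,w_1^\star,\dots,w_H^\star)$ in each component. The Bellman equations give $|g_t^\pi(w^\dagger)|\le2(\epsilon^{app}+\zeta)$ for every $\pi$ and $t$. So $w^\dagger$ is never removed, and $w_0^\dagger\le u$ always holds.

**A returned policy is good.** Suppose TEST returns $\pi_z$, and let $\mu$ be uniform on its final set $W$. Put
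$$X(w)=\Big(\max_t|g_t^{\pi_z}(w)|-2(\epsilon^{app}+\zeta)\Big)_+\le5 .$$
For $0<y\le5$, let $m=\lceil4\iota/y^2\rceil\le5\iota/y^2$. If $m\le m^\star$, then by (10) every $w$ with $X(w)>y$ belonged to $F$ after episode $m$. No removal took place, so $\mu(X>y)\le m/m^\star$. This inequality is trivial if $m>m^\star$. For the measures of Lem. 1, it follows that
$$\int X\,d\lambda_t\le\int_0^\infty\min\Big\{5,\frac{5M\iota}{m^\star y^2}\Big\}\,dy=10\sqrt{M\iota/m^\star}\le10\zeta .$$
By (2), $g_t^{\pi_z}(z)\le10\epsilon^{app}+20\zeta$. Summing over the $H+1\le2H$ links in (1) gives
$$J(\pi_z)\ge z_0-20H\epsilon^{app}-0.4\epsilon .$$

Finally, apply (2) to the affine function $g(w)=u-\Delta/2-w_0$, whose absolute value on $W$ is at most $\Delta/2$. This gives $z_0\ge u-3\Delta=l+\Delta$. The algorithm therefore maintains
$$J^\star\ge J(\widehat\pi)\ge l-20H\epsilon^{app}-0.4\epsilon .$$
At termination, $J^\star\le u+\zeta\le l+\epsilon/2+\zeta$. Both guarantees follow. ∎

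## E Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* At timesteps $t\ge2$, the states are the unit vectors $x\in\mathbb R^{d-1}$, with one action and feature $(1,x)$. There is also an absorbing state with zero reward and zero feature. The initial state has two actions, with features $e_1$ and $e_2$.

Draw a uniform unit vector $v$ and an independent uniform sign $\sigma$. Put $\gamma^2=H^{-d/H}$, $c_t=\gamma^{t-2}/4$ and $q_t(x)=\frac12+\sigma c_tv^\top x$. The two initial actions pay nothing and lead to $v$ and $-v$. The later dynamics are as follows.

- If $t<H$ and $|v^\top x|\le\gamma$, the reward is zero, and the next state is $\pm v$ with probability $\frac12(1\pm v^\top x/\gamma)$.
- Otherwise, the reward is Bernoulli with mean $q_t(x)$, and the next state is absorbing.

Backward induction gives $Q_t^\star=q_t$ for $t\ge2$, so $\epsilon^{app}=0$. The initial actions have values $\frac12\pm\sigma/4$. A policy with suboptimality below $1/4$ therefore identifies $\sigma$.

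For fixed $x$, the variable $1-(v^\top x)^2$ has law $\mathrm{Beta}(\frac{d-2}2,\frac12)$. Rescaling the Beta integral gives
$$\Pr(|v^\top x|>\gamma)\le(1-\gamma^2)^{(d-2)/2}\le\Big(\frac{d\ln H}{H}\Big)^{(d-2)/2}.$$
With probability at least $0.95$, all queries thus satisfy $|v^\top x|\le\gamma$.

Given such $v$ and queries, only the rewards at timestep $H$ depend on $\sigma$. Each contributes at most $22c_H^2\le1.4H^{-d/2}$ to the KL divergence between the two signs. The total is at most $0.07/H\le0.02$, so Pinsker's inequality bounds the total variation distance by $0.1$. The sign is misidentified with probability at least $0.95\cdot0.45>0.4$. This holds on average over $(v,\sigma)$, and hence for some fixed MDP. ∎

*Proof of Corollary 1.* Run ELEX on the MDP that starts at timestep $t$ in the anchor state, with only the anchor action available. By Thm. 1, its output $l$ estimates the anchor value to within $\epsilon+20H\epsilon^{app}$. Interpolation multiplies this error by at most $C_t$. Interpolating the exact anchor values has error at most $(1+C_t)\epsilon^{app}$ by [Zan+19, Lemma 1]. Adding the two errors and taking a union bound over the anchors completes the proof. ∎
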